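# A stretched-exponential lower bound for ideal mixed-integer formulations of spanning trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of requiring that the binary variables of a mixed-integer formulation be binary at every extreme point of its continuous relaxation. The last level of the Sherali–Adams hierarchy has this property, and it also projects onto the convex hull. For the spanning trees of the complete graph on $\nu$ nodes, the convex hull is a projection of a system of $O(\nu^3)$ inequalities. We show that the extreme point property is far more expensive. There is a constant $\kappa>0$ such that, for large $\nu$, every linear extended formulation of the spanning tree polytope of size at most $2^{\nu^\kappa}$ has an extreme point with more than $\nu^\kappa$ fractional edge variables. No assumption is made on the symmetry or the coefficients of the formulation. The proof reduces the question to a known lower bound for perfect matchings. Using the semidefinite version of that bound, from a recent preprint, it gives the same result for semidefinite formulations.

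*Key words:* Mixed-integer zero–one problems; Ideal formulations; Extended formulations; Spanning trees; Semidefinite programming

## 1. Introduction

Sherali and Adams [17] constructed a hierarchy of relaxations for mixed-integer zero–one problems and proved two facts about its last level. It projects onto the convex hull of the feasible solutions (their Theorem 3.5), and each of its vertices projects onto a vertex of this hull (their Theorem 5.3). A formulation that projects onto the hull is now called *sharp*. If its binary variables are also binary at every extreme point, it is called *ideal*; see [7, 19]. An ideal formulation yields integral optimal solutions even when costs are placed on its auxiliary variables, or when some of its inequalities are set to equality.

The hierarchy obtains both properties at exponential cost, as does the disjunctive approach of Balas [1]. Many structured sets, however, have sharp formulations of polynomial size. The present paper asks whether such sets also have small ideal formulations, and answers this for the standard example. The spanning tree polytope of the complete graph on $\nu$ nodes has a formulation with $O(\nu^3)$ inequalities, due to Martin [9], and an ideal one with $O(2^\nu)$ inequalities, due to Edmonds [5]. We prove that every ideal formulation has size
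$$2^{\nu^{\Omega(1)}}.$$
The bound persists if each extreme point is allowed a small power of $\nu$ fractional edge variables. For linear formulations, we rely on a matching bound of Braun and Pokutta [2], which strengthens a theorem of Rothvoß [16]. For semidefinite formulations, we rely on its analogue in the preprint [12].

The closest earlier work is that of Pashkovich and Weltge [13]. They exhibited polytopes whose smallest extensions all have *hidden* vertices, that is, vertices that do not project onto vertices. They asked whether hidden vertices can always be avoided at polynomial cost. Our result gives a negative answer. Kaibel and Walter [8] proved an exponential bound for extensions of the spanning tree polytope under a different restriction, namely that the extension be a simple polytope. For planar graphs, Williams [20] gave an ideal formulation of linear size. Cevallos et al. [3] bound the number of integer variables in small formulations, but their method needs a convex hull of large extension complexity, and so does not apply here.

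We use several known ideas. The passage from formulations to matrix factorizations is due to Yannakakis [21] and Gouveia et al. [6]. The estimate in Section 3 is of the type used for random access codes [11]. Averages of subtour inequalities over random node sets also appear in the near-cubic lower bound of Pelleriti and Pokutta [14] for unrestricted linear formulations of spanning trees. Lemma 5.1 is a form of Shearer's inequality [4], and Lemma 5.2 is a second moment calculation for a planted model, as in [10].

Section 2 states the main theorem and puts the matching bound into the form that we need. Section 3 shows that every small formulation carries linear penalties for certain degree equations. Section 4 constructs three auxiliary graphs. In the third, these equations force a matching. The first two use the matching bound to produce points at which the penalties are small. Section 5 transfers these points from one graph to the next and completes the proof. Section 6 gives consequences and extensions.

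## 2. The main result and a consequence of the matching bound

Let the complete graph $K_\nu$ have node set $\{r\}\cup\Omega$, and let $P_\nu$ be the convex hull of the incidence vectors of its spanning trees. For a nonempty node set $S$, put
$$f_S(x)=|S|-1-\sum_{\{u,v\}\subseteq S}x_{uv}. \tag{1}$$
At a spanning tree, $f_S+1$ is the number of components induced on $S$. Hence $f_S\ge0$ on $P_\nu$.

A *formulation of size $s$* consists of a set
$$Q=\{q\in\mathbb R^p: A(q)\succeq0\} \tag{2}$$
and an affine map $q\mapsto x(q)$ with $x(Q)=P_\nu$. Here $A$ is an affine map into the real symmetric matrices of order $s$. The formulation is *linear* if $A$ is diagonal, in which case (2) is a system of $s$ inequalities. Equations can be eliminated by substitution and are not counted. Both $A$ and $x$ are constant along any line in $Q$, so we factor out such lines and assume that there are none.

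**Theorem 2.1.** *There is a constant $\kappa>0$ with the following property. For all sufficiently large $\nu$, every linear or semidefinite formulation of $P_\nu$ of size at most $2^{\nu^\kappa}$ has an extreme point $q$ such that more than $\nu^\kappa$ coordinates of $x(q)$ are fractional.*

The linear case uses only part (a) of the next theorem, and the semidefinite case uses part (b). The *positive semidefinite rank* of a matrix $H$ is the least order of positive semidefinite matrices with $H_{ij}=\langle V_i,W_j\rangle$. The *nonnegative rank* is defined in the same way with diagonal matrices. For even $n$, we let $M$ range over the perfect matchings on $[n]$ and $U$ over the odd subsets of $[n]$. We write $\delta(U)$ for the set of pairs with exactly one element in $U$.

**Theorem 2.2** (known). *There is an $\alpha\in(0,1]$ such that, for all large even $n$, the matrix with entries $|M\cap\delta(U)|-\frac12$ has*

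(a) *nonnegative rank at least $2^{\alpha n}$* [2];

(b) *positive semidefinite rank at least $2^{\alpha n}$* [12].

Until the end of Section 5, we assume that $n$ is a large even integer and that
$$\nu\ge n^{C_0},\qquad s\le2^{\alpha n/2},\qquad\text{each extreme point has at most $n$ fractional $x$-coordinates}. \tag{3}$$
The absolute constant $C_0$ is fixed in Section 4. We shall derive a contradiction. Theorem 2.1 then follows with $\kappa=1/(2C_0)$, by taking the largest even $n$ with $n^{C_0}\le\nu$.

Let $Q^*$ be the set of points of $Q$ with at most $n$ fractional $x$-coordinates. The set $Q$ is the sum of its recession cone and the convex hull of its extreme points [15, Theorem 18.5]. Since $x$ is constant along recession directions, (3) gives $Q=\operatorname{conv}Q^*$. We also append a constant diagonal entry $1$ to $A$, which then has order $s+1$.

**Lemma 2.3.** *Let $F$ be a nonempty intersection of $Q$ with an affine subspace, and let $\psi$ be an affine function that is nonnegative on $F$. Then there is a $V\succeq0$ with $\psi(q)=\langle V,A(q)\rangle$ for all $q\in F$.*

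**Proof.** Take $q_0$ in the relative interior of $F$. The kernel of $A(q_0)$ lies in the kernel of $A(q)$ throughout the affine hull of $F$. Restricting $A$ to the range of $A(q_0)$ therefore describes $F$, within its affine hull, by a strictly feasible matrix inequality. Strong duality gives the representation up to a nonnegative constant, which the appended entry absorbs. □

We next describe the graphs to which Theorem 2.2 will be applied. A *frame* is a graph $\Phi$ with root $r$, together with the following data.

- Each edge is *rigid* or *optional*, and the optional edges are partitioned into *cells*.
- Certain vertex sets are *listed*. A spanning tree of $\Phi$ is *admissible* if it contains all rigid edges and induces a connected graph on each listed set.
- For each $M$, one or more admissible trees are designated as *model trees* of $M$.
- For each cell and each $U$, there is an affine function $h_U$ of the edge variables of the cell, such that
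$$h_U\ge-n^2\ \text{ on admissible trees},\qquad h_U=|M\cap\delta(U)|-1\ \text{ on model trees of }M. \tag{4}$$

A *naming* $\theta$ fixes $r$ and maps the other vertices into $\Omega$. When $\theta$ is injective, we identify vertices with their names. The spanning trees of $K_\nu$ that induce an admissible tree on $V(\Phi)$ are then the vertices of a face of $P_\nu$. Indeed, they are specified by equations of the forms $x_{uv}=0$, $x_{uv}=1$ and $f_S=0$. Let $Q_\theta$ be the preimage of this face in $Q$. Being a face of $Q$, it is the convex hull of $Q_\theta\cap Q^*$.

We say that $q$ *contains* a graph if $x(q)$ equals $1$ on all edges of that graph. A point that contains an admissible tree lies in $Q_\theta$. A cell is *violated* at $q$ if $x(q)$ is integral on the cell and $h_U(x(q))<0$ for some $U$. Finally, let $\chi$ be an affine function that is nonnegative on $Q$, and let $\eta>0$. We say that $M$ is *$\eta$-realized* if $\theta$ is injective and some $q\in Q$ with $\chi(q)\le\eta$ contains a model tree of $M$.

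**Lemma 2.4.** *Suppose that the frame has $J\ge8n^3$ cells and that at least one third of the matchings are $\eta$-realized. Then there is a $q\in Q_\theta$ with $\chi(q)\le4n^2\eta$ at which at least $J/(8n^2)$ cells are violated.*

**Proof.** Suppose not. Let $\bar h_U$ be the average of $h_U$ over the cells, and put
$$\psi_U=\bar h_U+\frac14+\frac{\chi}{4\eta}.$$
Consider $q\in Q_\theta\cap Q^*$. If $\chi(q)>4n^2\eta$, then $\psi_U(q)\ge0$ by (4). Otherwise, $h_U$ is negative in at most $J/(8n^2)+n\le J/(4n^2)$ cells, and again $\psi_U(q)\ge0$. Hence $\psi_U\ge0$ on $Q_\theta$, and Lemma 2.3 represents it by a matrix $V_U\succeq0$.

If $q_M$ realizes $M$, then
$$|M\cap\delta(U)|-\frac12=\langle V_U,A(q_M)\rangle+\left(\frac14-\frac{\chi(q_M)}{4\eta}\right).$$
The last term is nonnegative and independent of $U$. Thus the submatrix belonging to the realized matchings has a factorization of order $s+2$. In the linear case we may replace $V_U$ by its diagonal.

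Since $n^n(2/3)^{n^2}<1$, some $n^2$ images of the realized family under permutations of $[n]$ cover all perfect matchings. The whole matrix therefore has a factorization of order $n^2(s+2)<2^{\alpha n}$. This contradicts Theorem 2.2. □

## 3. Linear penalties for degree equations

Fix integers $N\ge1$ and $D\ge2$ with $D^{12}\le\nu$. In a tree rooted at $r$, the word *below* means "a proper descendant of". A *pad* at a vertex $u$ consists of distinct children $u_1,\dots,u_N,u'_1,\dots,u'_N$ of $u$, together with a child $u''_j$ of each $u'_j$.

A *test* consists of a *core* $(w,i,a,g,c)$ of distinct nonroot vertices, pads at $r$, $g$ and $c$, and a type. No core vertex may be a pad vertex or lie below one. The type determines a *base* $S$ and a family $\mathcal Y$ of disjoint sets, called *units*. One unit $Y_0$ is distinguished.

| Type | $S$ | $Y_0$ | Other units, for $j=1,\dots,N$ |
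|---|---|---|---|
| I | $\{a,g,c\}$ | $\{i\}$ | $\{g_j\}$, $\{c_j\}$ |
| II | $\{r,g,c\}$ | $\{w,i\}$ | $\{r'_j,r''_j\}$, $\{r_j,g_j\}$, $\{c'_j,c''_j\}$ |

A test is *concealed* if no vertex of $S$ lies below a vertex of $Y_0$ and one of the following holds.

- (C1) The type is I, and $i$ is a child of $g$ or of $c$.
- (C2) The type is II, $w$ is a child of $r$, and $i$ is a child of $w$.
- (C3) The type is II, $w$ is a child of $r$, and $i$ is a child of $g$.
- (C4) The type is II, $i$ is a child of $c$, and $w$ is a child of $i$.

In each case, $Y_0$ is attached to $S$ in the same way as $N$ other units. An injective naming $\theta$ turns a test $\tau$ into a *named test* $\theta\tau$, by which we mean just the resulting triple $(S,\mathcal Y,Y_0)$ in $K_\nu$.

**Lemma 3.1.** *To each named test one can assign an affine function $\chi$, nonnegative on $Q$, so that the following hold.*

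(a) *If $x=x(q)$ vanishes on all edges between $Y_0$ and the other units, then $\chi(q)\ge|f_{S\cup Y_0}(x)-f_S(x)|$.*

(b) *If $f_{S\cup B}(x(q))=0$ for every union $B$ of units, then $\chi(q)=0$.*

(c) *Let $T$ be a rooted tree of depth at most $11$ with at most $D$ vertices, and let $\theta$ be a uniformly random injective naming of $T$. There is a random $q\in Q$ containing $\theta(T)$ such that every concealed test $\tau$ in $T$ satisfies*
$$\mathbb E\,\chi_{\theta\tau}(q)\le\varepsilon:=C_1\sqrt{n/N}, \tag{5}$$
*where $C_1$ is an absolute constant.*

**Proof.** By Lemma 2.3, fix matrices $V_S\succeq0$ with $f_S(x(q))=\langle V_S,A(q)\rangle$ on $Q$. Also fix one point of $Q$ over each spanning tree.

Let $\mathcal T$ be the complete $D$-ary tree of depth $11$. Given an injective naming $\theta$ of $\mathcal T$, join all unused nodes to $r$, and let $q_\theta$ be the fixed point over the resulting spanning tree. Let $\mathcal H$ contain one concealed test from each orbit of the automorphism group of $\mathcal T$. The orbit of a test depends only on its type and the orbit of its core. Hence $|\mathcal H|$ is bounded by an absolute constant.

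For a pair $Z=(S,\mathcal Y)$, let $E_{\tau,Z}$ be the event that $\theta\tau$ has base $S$ and units $\mathcal Y$, where $\theta$ is uniform. Put
$$p_Z=\sum_{\tau\in\mathcal H}\Pr(E_{\tau,Z}),\qquad A_Z=\sum_{\tau\in\mathcal H}\mathbb E\big[A(q_\theta)\mathbf 1_{E_{\tau,Z}}\big].$$
In a concealed test, each set $S\cup B$ induces at most three components. Therefore $\langle V_{S\cup B},A_Z\rangle\le2p_Z$.

Now let $B$ be the union of a uniformly random subfamily of $\mathcal Y$. Put $\zeta_Y=1$ if the unit $Y$ is chosen, and $\zeta_Y=-1$ otherwise. We work on the range of $\mathbb E V_{S\cup B}$, which contains the range of every $V_{S\cup B}$. Let $G$ be the compression of $A_Z$ to this space plus a positive multiple of the identity. If $p_Z>0$, take the multiple so small that $\langle V_{S\cup B},G\rangle\le3p_Z$ for all $B$. Define
$$\Delta_Y=2\,\mathbb E[\zeta_YV_{S\cup B}],\qquad C_Y=G^{-1/2}\,\big|G^{1/2}\Delta_YG^{1/2}\big|\,G^{-1/2},$$
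where $|\cdot|$ is the matrix absolute value, and extend $C_Y$ by zero. To the named test $(S,\mathcal Y,Y)$ assign $\chi(q)=\langle C_Y,A(q)\rangle$.

We have $C_Y\succeq\pm\Delta_Y$, and $\langle\Delta_Y,A(q)\rangle$ is the mean of $f_{S\cup B\cup Y}-f_{S\cup(B\setminus Y)}$ at $x(q)$. Under the hypothesis of (a), this difference does not depend on $B$. This proves (a). Under the hypothesis of (b), $A(q)$ annihilates the range of every $V_{S\cup B}$, and hence that of $C_Y$. This proves (b).

For (c), choose symmetric orthogonal matrices $O_Y$ with $O_YG^{1/2}\Delta_YG^{1/2}=|G^{1/2}\Delta_YG^{1/2}|$. The matrix Khintchine inequality [18, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_Y\zeta_YO_Y\Big\|\le\sqrt{2|\mathcal Y|\ln(2s+2)}\le\sqrt{8Nn}.$$
Consequently, if $p_Z>0$,
$$\sum_Y\langle C_Y,A_Z\rangle\le\sum_Y\langle C_Y,G\rangle
=2\,\mathbb E\Big\langle G^{1/2}V_{S\cup B}G^{1/2},\sum_Y\zeta_YO_Y\Big\rangle\le6p_Z\sqrt{8Nn}. \tag{6}$$
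If $p_Z=0$, the left side is zero.

Fix $\tau\in\mathcal H$. For each of the $N$ units attached in the same way as $Y_0$, some automorphism of $\mathcal T$ exchanges that unit with $Y_0$ and fixes the base and all other units. It swaps two sibling branches, or two pairs of sibling branches in case (C3). Composing $\theta$ with this automorphism changes neither $q_\theta$ nor the law of $\theta$. Thus these $N$ units have the same expected penalty as $Y_0$. Summing (6) over $Z$, we obtain
$$N\,\mathbb E\,\chi_{\theta\tau}(q_\theta)\le6|\mathcal H|\sqrt{8Nn}.$$
The same bound holds throughout the orbit of $\tau$. To obtain (c), embed $T$ in $\mathcal T$, extend its naming at random, and take $q=q_\theta$. □

**Example 3.2.** Consider a test of type I in a frame in which $ia$ and $ic$ are the only edges from $i$ to the base or the pads. Part (a) reads
$$\chi\ge|1-x_{ia}-x_{ic}|.$$
The expression inside the absolute value can have either sign at a spanning tree. Nevertheless, the lemma supplies an affine penalty for it on $Q_\theta$. By (c), this penalty is typically small at a suitable point over a tree in which the test is concealed.

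## 4. Construction of three frames

The first two frames consist of a *skeleton* and of *bushes*. A bush is a complete tree of rigid edges, rooted at a skeleton vertex and otherwise disjoint from the rest of the frame. Let $\Gamma_t$ be the group of automorphisms of $\Phi_t$ that fix every skeleton vertex, for $t=1,2$.

By a test in $\Phi_1$ or $\Phi_2$ we mean one whose pads are formed by bush edges. It is then a test in every admissible tree. The number of $\Gamma_t$-orbits of such tests is $O(\Lambda^5)$, where $\Lambda$ is the total number of skeleton vertices in the two frames. This holds because the bushes will have bounded depth, and the orbit of a test is determined by its type and the orbit of its core.

Each frame $\Phi_t$ comes with a list $\mathcal L_t$ of tests. For an injective naming $\theta$, its penalty is
$$\chi^t_\theta=\sum_{\tau\in\mathcal L_t}\ \mathbb E_{\gamma\in\Gamma_t}\,\chi_{\theta\gamma\tau}, \tag{7}$$
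where $\Gamma_3$ is trivial. Realization in $\Phi_t$ always refers to this penalty. Below, $e$ denotes a pair in $[n]$ and $v$ an element of $[n]$. The parameters are fixed at the end of the section.

In the next three proofs, we write $x(q)$ as a convex combination of spanning trees and take any one of them. It induces an admissible tree that agrees with $x(q)$ on every integral cell.

*The first frame.* There are $J_1$ *hubs* $w$, each joined to $r$ by a rigid edge. Each hub has $R$ cells. A cell has its own vertices $i_e$, $a_e$ and $g_v$, for all $e$ and $v$, with edges
$$\text{rigid: } wi_e;\qquad\text{optional: } i_ea_e,\quad ra_e,\quad a_eg_v\ (v\in e).$$
Bushes of arity $L_1$ and depth $9$ are attached at $r$ and at each $g_v$. We list the set of all skeleton vertices other than the $g_v$. In an admissible tree, therefore, exactly one of $i_ea_e$ and $ra_e$ is present, and each $g_v$ has exactly one skeleton neighbor.

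In each cell, the model tree of $M$ uses $ra_e$ and both edges $a_eg_v$ for $e\in M$, and it uses $i_ea_e$ for $e\notin M$. It has depth $11$, and no $g_v$ lies below a hub. Condition (4) holds with
$$h_U=2\sum_{e\cap U\ne\emptyset}x_{ra_e}-|U|-1.$$
The list $\mathcal L_1$ has one member from each orbit of tests that are concealed in all model trees. A *stem* is a path $w,i_e,a_e,g_v$.

**Lemma 4.1.** *If a cell of $\Phi_1$ is violated at $q\in Q_\theta$, then $q$ contains a stem of that cell.*

**Proof.** Otherwise each $g_v$ is adjacent to some $a_e$ with $x_{ra_e}=1$. These pairs $e$ cover $[n]$, so at least $(|U|+1)/2$ of them meet any odd set $U$. Then $h_U\ge0$ for all $U$. □

*The second frame.* There are $J_2$ cells. Each has its own rigid path $r,w,i^0,a^0,g^0$, whose last four vertices form its *handle*. It also has vertices $c_v$ and $m_e$, and $K_2$ *copies* of a triple $(i,a,g)$ for each $e$. There is an optional edge $g^0m_e$ for each $e$, and each copy belonging to $e$ has edges
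$$\text{rigid: } ag,\quad gm_e;\qquad\text{optional: } wi,\quad ia,\quad ig,\quad gc_v\ (v\in e).$$
Bushes of arity $L_2$ and depth $7$ are attached at $r$, at the vertex $g$ of each copy, and at each $c_v$. We list the sets $\{i,a,g\}$ of the copies, and the set of all skeleton vertices other than the $c_v$.

Within a cell, let $z_e$ be the sum of $x_{wi}$ over the copies belonging to $e$. Admissible trees satisfy
$$x_{ia}+x_{ig}=1,\qquad z_e+x_{g^0m_e}=1, \tag{8}$$
and each $c_v$ has exactly one skeleton neighbor.

A model tree of $M$ has one *active* copy for each cell and each $e\in M$. An active copy uses $wi$, $ia$ and both edges $gc_v$. Every other copy uses $ig$, and $g^0m_e$ is used for $e\notin M$. Condition (4) holds with
$$h_U=|U|-1-2\sum_{e\subseteq U}z_e. \tag{9}$$

The list $\mathcal L_2$ has one member from each orbit of tests, of either type, whose core has one of two forms:

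- (i) All core vertices lie in bushes and outside the skeleton, $i$ is a child of $c$, $w$ is a child of $i$, and neither $a$ nor $g$ is below $i$.
- (ii) The core is $(w,i,a,g,c_v)$, taken from one cell, where $w$ is the first vertex of the handle and $(i,a,g)$ is a copy belonging to a pair $e\ni v$.

A *fork of length $\ell$* consists of a path $w,i,a,g$ and a skeleton path $w,b_1,\dots,b_\ell=c_v$ in the same cell. The two paths meet only in $w$, and $(w,i,a,g,c_v)$ is as in (ii).

**Lemma 4.2.** *If a cell of $\Phi_2$ is violated at $q\in Q_\theta$ and $\chi^2_\theta(q)<1$, then $q$ contains a fork of length $4$ or $6$ in that cell.*

**Proof.** Apply Lemma 3.1(a) to the tests of type II and form (ii). It gives $|1-x_{wi}-x_{ig}|<1$ for each copy. By integrality and (8), $x_{wi}=x_{ia}$.

Since some $h_U$ is negative, two distinct pairs with $z_e=1$ share an element $v$. The skeleton neighbor of $c_v$ is in a copy belonging to some pair $e'$. Choose $e\ne e'$ with $v\in e$ and $z_e=1$. The tree contains a path $w,i,a,g$ through a copy belonging to $e$.

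The tree path from $w$ to $c_v$ has one of the forms
$$w,i^0,a^0,g^0,m_{e'},g',c_v;\qquad w,i',a',g',c_v;\qquad w,i',a',g',m_{e'},g'',c_v,$$
where the primed vertices are in copies belonging to $e'$. The two paths form the required fork. □

*The third frame.* This frame depends on $\ell\in\{4,6\}$ and has $J_3$ cells. A cell has its own vertices $m_v$. For each $e=\{v,v'\}$ with $v<v'$, it has $K_3$ copies of a tuple $(w,i,a,g,b_1,\dots,b_\ell)$. Writing $c=b_\ell$, each copy has edges
$$\text{rigid: } wi,\quad ag,\quad b_1b_2,\dots,b_{\ell-1}b_\ell,\quad gm_v,\quad cm_{v'};\qquad\text{optional: } rw,\quad ia,\quad wb_1,\quad ic.$$
Pads, made of new vertices and rigid edges, are attached at $r$ and at each $g$ and $c$. The list $\mathcal L_3$ consists of the two tests with core $(w,i,a,g,c)$ for each copy.

We list the set $\{w,i,b_1,\dots,b_\ell\}$ of each copy, so admissible trees satisfy
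$$x_{wb_1}+x_{ic}=1. \tag{10}$$
Within a cell, let $z_e$ be the sum of $x_{rw}$ over the copies belonging to $e$. A copy with $x_{rw}=1$ connects $r$ to $m_{v'}$, so $z_e\le1$.

A model tree of $M$ again has one active copy for each cell and each $e\in M$. An active copy uses $rw$, $ia$ and $wb_1$, and every other copy uses $ic$. Condition (4) holds with $h_U$ as in (9).

**Lemma 4.3.** *If $q\in Q_\theta$ and $\chi^3_\theta(q)<1$, then no cell of $\Phi_3$ is violated at $q$.*

**Proof.** In an integral cell, Lemma 3.1(a) gives $x_{ia}+x_{ic}=1$ and $x_{rw}+x_{ic}=1$ for each copy. Together with (10), this yields $x_{rw}=x_{ia}=x_{wb_1}$. Hence a copy with $x_{rw}=1$ connects $r$ to both $m_v$ and $m_{v'}$ through its own vertices. Since a tree has no cycle, the pairs with $z_e=1$ form a matching. Thus $h_U\ge0$ for all $U$. □

We now fix the parameters, in the following order. Let $k_t=J_tn/2$ be the number of active copies in a model tree of $\Phi_t$, for $t=2,3$. Put
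$$J_3=8n^3,\qquad J_2=16n^2k_3,\qquad J_1=16n^2J_2,\qquad R=n^5J_2,\qquad K_2=n^6k_2.$$
These values determine $\Lambda$. Put $K_3=n\Lambda^{10}k_3$.

All three lists now have size bounded by a fixed power of $n$, whatever the values of $N$, $L_1$ and $L_2$. Define
$$\eta_1=n|\mathcal L_1|\varepsilon,\qquad\eta_2=4n^3|\mathcal L_2|\eta_1,\qquad\eta_3=4n^3|\mathcal L_3|\eta_2.$$
By (5), we can take $N$ to be a fixed power of $n$ so large that
$$4n^2\eta_2\le4n^2\eta_3<1. \tag{11}$$
Next put $L_2=n^2|V(\Phi_3)|^2$, computed with $\ell=6$. Then put $L_1=n^2|V(\Phi_2)|^2$ and $D=|V(\Phi_1)|$. All depths are bounded, so $D^{12}\le n^{C_0}$ for an absolute constant $C_0$. This is the constant in (3).

## 5. Transfer between the frames and proof of the main result

A family of names is *fresh* if its members are uniform on $\Omega$, mutually independent, and independent of all variables already introduced. Distances between distributions are in total variation. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $M$.

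The violations supplied by Lemma 2.4 may depend on the names in an arbitrary way. Two lemmas remove the effect of this dependence.

**Lemma 5.1.** *Let $\theta$ be a fresh family indexed by a finite set $W$. Let $\sigma$ be any jointly distributed random variable with at most $e^\beta$ values, and let $Z\subseteq W$ be determined by $\sigma$. Let $\varphi$ be a random injection of a fixed set into $W\setminus Z$. Suppose that, given $\sigma$, the map $\varphi$ is independent of $\theta$ and hits each index with probability at most $\rho$. Then $(\sigma,\theta|_Z,\theta\varphi)$ is within $\sqrt{\rho\beta}$ of $(\sigma,\theta|_Z,\theta')$, where $\theta'$ is fresh.*

**Proof.** Condition on $(\sigma,\theta|_Z)$, and let $d$ be the relative entropy of the remaining names from the uniform distribution. By the chain rule, $\mathbb Ed\le I(\theta;\sigma)\le\beta$.

Order the remaining indices. Then $d$ is the sum of the nonnegative terms $\ln|\Omega|-H(\theta_y\mid\theta_{<y})$. The relative entropy of a subfamily is at most the sum of its own terms, since conditioning reduces entropy. The subfamily selected by $\varphi$ thus has mean relative entropy at most $\rho d$. Pinsker's and Jensen's inequalities complete the proof. □

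**Lemma 5.2.** *Let $\theta$ be a fresh family. For $t=1,\dots,k$, choose a $d$-tuple of indices from a fixed list of at most $\lambda$ tuples, which may depend on $t$. The choices may depend arbitrarily on $\theta$, but all $dk$ chosen indices must be distinct. Let $B_t$ be the corresponding tuple of names.*

*Form a $k\times K$ array by placing each $B_t$ at an independent uniform position in row $t$, and filling the other positions with fresh tuples. If $K\ge n\lambda k$, this array is within $o(1)$ of a fresh array.*

**Proof.** For $I\subseteq[k]$, let $F_I$ be the density of $(B_t)_{t\in I}$ with respect to the uniform distribution. A union bound over the choices gives $F_I\le\lambda^{|I|}$, and hence $\mathbb EF_I^2\le\lambda^{|I|}$.

The density of the array is the average of $F_{[k]}$ over all ways of reading one entry from each row. If two readings agree exactly in the rows of $I$, the product of their values has uniform expectation $\mathbb EF_I^2$. The density of the array therefore has second moment at most $(1+\lambda/K)^k\le e^{1/n}$. The Cauchy–Schwarz inequality gives the result. □

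We now pass through the three frames. Let $\theta_1$ be a fresh naming of $\Phi_1$.

**Lemma 5.3.** *With probability $1-o(1)$, the naming $\theta_1$ is injective and there is a $q^1\in Q_{\theta_1}$ such that $\chi^1_{\theta_1}(q^1)\le4n^2\eta_1$ and at least $J_2$ hubs each have at least $R/(16n^2)$ violated cells.*

**Proof.** The naming is injective with probability $1-o(1)$, because $\nu\ge D^{12}$. By Lemma 3.1(c) and Markov's inequality, each $M$ is $\eta_1$-realized with probability $1-o(1)$. Hence, with probability $1-o(1)$, at least one third of the matchings are realized.

Lemma 2.4 then gives a point at which at least a fraction $1/(8n^2)$ of the cells are violated. At least $J_1/(16n^2)=J_2$ hubs must have the stated number of violated cells. □

Call $\theta_1$ *successful* if this conclusion holds. In that case, choose by a fixed rule such a point $q^1$, a set of $J_2$ such hubs, and one stem contained in $q^1$ at each of them. The stems exist by Lemma 4.1. If $\theta_1$ is unsuccessful, choose fixed stems at $J_2$ distinct hubs. Let $\xi$ record the chosen stems and their names.

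Define a naming $\theta_2$ of $\Phi_2$ by giving the names of these stems to the $J_2$ handles, and fresh names to all other vertices. The law of $\theta_2$ does not depend on any matching.

**Lemma 5.4.** *Each $M$ is $\eta_2$-realized under $\theta_2$ with probability $1-o(1)$.*

**Proof.** Fix $M$. We embed a model tree of $M$ from $\Phi_2$ into $\Phi_1$, and show that the inherited naming has nearly the law of $\theta_2$.

*Step 1 (Selection of stems).* At each chosen hub, take uniformly at random $n/2$ disjoint ordered groups of $n^3$ cells, avoiding the cell of the chosen stem. There are $k_2$ groups in all. If $\theta_1$ is successful, a given group has no violated cell with probability at most
$$\big(1-1/(32n^2)\big)^{n^3}\le e^{-n/32}.$$
From each group select a stem contained in $q^1$, or a fixed stem if this is impossible. With probability $1-o(1)$, all selected stems are contained in $q^1$. Let $B_t$ be the names of the last three vertices of the stem selected from group $t$.

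Apply Lemma 5.1 with $\sigma$ equal to the $J_2$ stems recorded in $\xi$, and $Z$ equal to their vertex set. Here $\beta=O(J_2\ln n)$ and $\rho\le n^4/R$, so $\rho\beta=o(1)$. Thus, jointly with $\xi$, the names in the groups are within $o(1)$ of fresh names.

Replace them by fresh names, keeping the conditional law of the selection within the groups given $\xi$ and these names. This changes the law of $(\xi,B_1,\dots,B_{k_2})$ by $o(1)$. After the replacement, and conditionally on $\xi$, the tuples $B_t$ satisfy the hypothesis of Lemma 5.2 with $\lambda=n^5$.

*Step 2 (Embedding).* Choose the active copies of a model tree of $M$ independently and uniformly. Map the handles onto the stems recorded in $\xi$. Map the $n/2$ active copies of each cell onto the last three vertices of the stems selected at the corresponding hub.

The rest of the model tree hangs from $r$, from the vertices $g^0$, and from the vertices $g$ of active copies, to depth at most $9$. It can therefore be embedded in the bushes at the images of these vertices. Fix such an embedding $\varphi_0$ of the whole tree, depending only on the stems and the active copies. Put $\varphi=\gamma\varphi_0$, where $\gamma$ is uniform in $\Gamma_1$. With probability $1-o(1)$, the point $q^1$ contains the model tree as named by $\theta_1\varphi$.

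*Step 3 (Distribution of the names).* Condition on the choice of active copies. Apply Lemma 5.1 again, now with $\sigma$ recording all the stems used and $Z$ their vertex set. We may take $\beta=n|V(\Phi_2)|$. Each nonskeleton vertex of $\Phi_1$ has an orbit of size at least $L_1$, so we may take $\rho=|V(\Phi_2)|/L_1$. Then $\rho\beta=1/n$.

Hence the names inherited from the bushes may be replaced by fresh names at a cost of $o(1)$. The copies belonging to pairs in $M$ then carry an array as in Lemma 5.2, with $K_2=n\lambda k_2$. By Step 1 and that lemma, the law of $\theta_1\varphi$ is within $o(1)$ of the law of $\theta_2$.

*Step 4 (The penalty).* Suppose that $\theta_1$ is successful and that $q^1$ contains all the stems used. Let $\tau$ be any test in an orbit represented in $\mathcal L_2$. There are four cases for $\varphi_0\tau$.

- If $\tau$ has form (i), its image is concealed in every model tree of $\Phi_1$, by (C1) or (C4).
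- Suppose that $\tau$ has form (ii) and its copy is inactive. The images of $i,a,g,c$ lie in bushes at vertices $g_v$. There $i$ is a child of $g$ and has no base vertex below it. These bushes are not below a hub in any model tree of $\Phi_1$. The image is therefore concealed in all these trees, by (C1) or (C3).
- Suppose that $\tau$ has form (ii), its copy is active, and its type is II. The image of $r,w,i$ is a rigid path, and the images of $g,c$ are not below a hub in any model tree of $\Phi_1$. The image is concealed in all these trees, by (C2).
- Suppose that $\tau$ has form (ii), its copy is active, and its type is I. The point $q^1$ contains the images of the path $i,a,g,c$ and of the pads, for every $\gamma$. The penalty is zero by Lemma 3.1(b).

In the first three cases, $\mathbb E_\gamma\chi_{\theta_1\gamma\varphi_0\tau}(q^1)$ is one of the terms of $\chi^1_{\theta_1}(q^1)$. Therefore
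$$\mathbb E_\gamma\,\chi^2_{\theta_1\varphi}(q^1)\le|\mathcal L_2|\cdot4n^2\eta_1=\eta_2/n.$$
By Markov's inequality, $M$ is $\eta_2$-realized under $\theta_1\varphi$ with probability $1-o(1)$. Realization is a property of the naming alone, so Step 3 completes the proof. □

**Lemma 5.5.** *For some $\ell\in\{4,6\}$, there is a naming of $\Phi_3$ under which at least one third of the matchings are $\eta_3$-realized.*

**Proof.** By Lemmas 5.4 and 2.4, with probability $1-o(1)$ there is a $q^2\in Q_{\theta_2}$ with $\chi^2_{\theta_2}(q^2)\le4n^2\eta_2$ and at least $J_2/(8n^2)=2k_3$ violated cells. By (11) and Lemma 4.2, $q^2$ contains a fork in each of these cells.

Hence we can fix $\ell$ so that, with probability at least $2/5$, such a point contains $k_3$ forks of length $\ell$ in distinct cells. Call this event *success*. On success, choose the point and the forks by a fixed rule. Otherwise, choose $k_3$ fixed forks of length $\ell$ in distinct cells.

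Fix $M$, and choose the active copies of a model tree of $\Phi_3$ independently and uniformly. Map them onto the chosen forks. The rest of the model tree hangs from $r$ and from the vertices $g,c$ of active copies, to depth at most $7$. Embed it in the corresponding bushes of $\Phi_2$, and compose with a uniform element $\gamma$ of $\Gamma_2$. Call the resulting embedding $\varphi$.

On success, $q^2$ contains the model tree as named by $\theta_2\varphi$. The tests of inactive copies are mapped to tests of form (i), and those of active copies to tests of form (ii). Thus
$$\mathbb E_\gamma\,\chi^3_{\theta_2\varphi}(q^2)\le|\mathcal L_3|\cdot4n^2\eta_2=\eta_3/n.$$
It follows that $M$ is $\eta_3$-realized under $\theta_2\varphi$ with probability at least $2/5-o(1)$.

It remains to find the law of this naming. Let $\theta^*$ consist of $\theta_1$ and the fresh names used to define $\theta_2$. Its members are independent and uniform. The names of each chosen fork form a tuple of at most ten members of $\theta^*$, all indexed by skeleton vertices. Distinct forks use disjoint indices.

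Condition on the active copies, and apply Lemma 5.1 to $\theta^*$, with $\sigma$ recording these index tuples and $Z$ their union. The tuples determine which bushes are used. We may take $\beta=n|V(\Phi_3)|$ and $\rho=|V(\Phi_3)|/L_2$. Hence the names inherited from the bushes may be replaced by fresh names at a cost of $o(1)$. Lemma 5.2, with $\lambda=\Lambda^{10}$ and $K=K_3$, now shows that $\theta_2\varphi$ is within $o(1)$ of a fresh naming of $\Phi_3$.

Under a fresh naming, each $M$ is therefore realized with probability at least $2/5-o(1)>1/3$. Averaging over $M$ gives the required naming. □

**Proof of Theorem 2.1.** Take the naming $\theta$ supplied by Lemma 5.5. By Lemma 2.4 and (11), some $q\in Q_\theta$ with $\chi^3_\theta(q)<1$ has a violated cell. This contradicts Lemma 4.3. Hence (3) is impossible for large $n$, and the theorem follows. □

## 6. Consequences and extensions

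We first return to the setting of [17].

**Corollary 6.1.** *Let $X_0$ be a polytope in variables $(x,y)$, and suppose that its points with binary $x$ project exactly onto the spanning trees of $K_\nu$. If $x$ is binary at every vertex of $X_0$ and $\nu$ is large, then $X_0$ has more than $2^{\nu^\kappa}$ facets.*

**Proof.** Every vertex of $X_0$ projects onto a spanning tree, and every spanning tree is in the projection. Thus $X_0$ is a linear formulation of $P_\nu$, and Theorem 2.1 applies. □

The corollary covers polytopes defined by totally unimodular systems with integral right-hand sides. It also covers the lifted relaxations of [17]. Starting from a bounded mixed-integer model of spanning trees of polynomial size, level $d$ has $\nu^{O(d+1)}$ inequalities. For large $\nu$, every level $d\le\nu^{\kappa/2}$ therefore has a vertex with fractional $x$, even if the starting model is already sharp.

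**Corollary 6.2.** *The least size of an extension without hidden vertices is not bounded by any polynomial, or quasi-polynomial, function of the extension complexity, even for zero–one polytopes.*

**Proof.** The polytope $P_\nu$ has extension complexity $O(\nu^3)$ by [9]. By the linear case of Theorem 2.1, its extensions without hidden vertices have size greater than $2^{\nu^\kappa}$ for large $\nu$. □

The bound passes to any polytope with a face that maps affinely onto $P_\nu$, taking vertices to vertices. Given a formulation of such a polytope whose extreme points project onto vertices, we restrict it to that face and apply Theorem 2.1. Examples are the forest polytope of $K_\nu$, its connected spanning subgraph polytope, and the arborescence polytope of the complete digraph.

The exponent $\kappa$ obtained here is small, because each frame is polynomially larger than the next. Together with the description of Edmonds, Theorem 2.1 shows that the least size of an ideal formulation of $P_\nu$ is $2^{\nu^{\Theta(1)}}$. We have not determined whether it is $2^{\Theta(\nu)}$.
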